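# Recovering mutation rates and branch lengths from k-mer spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let sequences evolve on a tree by an unknown finite list of rewriting rules, the same on every edge. The rules may include context-dependent substitutions, insertions, deletions and duplications. We assume that point substitutions have positive rates, and that the root sequence, of length $n$, is a Markov chain with positive transition probabilities. Each taxon is observed only through its whole-sequence $k$-mer counts, with arbitrary errors of total size $o(\sqrt n)$, and $k$ may tend to infinity arbitrarily slowly.

We show that all mutation rates and all ingroup branch lengths can be estimated consistently, up to the unit of time, provided an outgroup is known and the differences between the ingroup's root-to-leaf distances are incommensurable. Neither reversibility nor stationarity is required. On three or more letters, the incommensurability condition is sharp. For reversible models at stationarity, two taxa suffice, no condition on the tree is needed, and there is an additive $k$-mer distance.

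## 1. Introduction

Models of sequence evolution are normally fitted to alignments, and alignments are computed with scores that presuppose a model. This is most troublesome for insertions, deletions and duplications. Their rates depend on the surrounding letters, and their placement is exactly what an aligner must guess. Counts of $k$-mers require no alignment, so it is natural to ask how much of the model they retain.

Allman, Rhodes and Sullivant [ARS] studied this question for independent sites without indels. They expressed evolutionary distance through second moments of $k$-mer counts, and showed that pairwise count distributions determine all parameters of the general time-reversible (GTR) model. To estimate the moments, they divided the sequences into corresponding blocks. They asked for rigorous $k$-mer methods that allow indels and assume little about the parameters.

We treat all mutation processes that rewrite words of bounded length and give point substitutions positive rates. We recover the process itself together with the branch lengths, using one count vector per taxon and no blocks. The precise statements are Theorems 2.1 and 2.2.

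Section 3 extends the moment formulas of [ARS] to these processes. No fixed $k$ gives a closed system of equations, but word counts of all lengths together carry an injective semigroup with dense range.

Section 4 identifies the parameters. Comparing two taxa through an outgroup reveals the transition operator for the *difference* of their distances from the root. Incommensurable differences then reveal it at arbitrarily small times, and so determine the rates.

Section 5 estimates the required covariances from a single count vector per taxon. Pairs of words separated by gaps of different sizes take the place of blocks. Technical proofs are in the appendices.

### Comparison to prior work

Daskalakis and Roch [DR] reconstruct tree topologies from block counts under context-independent single-letter indels. Ganesh and Zhang [GZ] obtain polylogarithmic sequence lengths in a related model. Thatte [Tha] studies invertibility of the indel model of [TKF], and Durden and Sullivant [DS] extend [ARS] to the coalescent. Fan, Legried and Roch [FLR] prove that, in the two-state symmetric model, whole-sequence counts allow no consistent tree estimator for any fixed $k$. They suggest letting $k$ grow.

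Neighbor-dependent substitution rates have been fitted in particular models [AH, LH]. Falconnet [Fal] proves consistency of a distance for aligned sequences under the Jukes–Cantor model with a known CpG effect. We know of no published result that recovers an unknown context-dependent indel process from one sequence per taxon.

Several of our tools have precedents:

- Comparing two taxa through a third is standard for finite-dimensional tree models [Cha, ACH].
- Our function space consists of quasimorphisms, whose fluctuations on groups are studied in [BH].
- The series estimates follow the method of analytic vectors [Nel, Ara].
- Our counterexample uses the familiar nonuniqueness of logarithms of Markov matrices [SS].
- Bounding infinitely many analytic functions by finitely many is the Bautin ideal method [FY].

## 2. Local mutation models

Sequences are nonempty words over an alphabet of $L\ge2$ letters, two of which we call $\mathtt A$ and $\mathtt C$. Let $X^w(S)$ be the number of occurrences of the word $w$ in $S$, and let $N(S)=|S|$.

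A *local process* of range $r$ is given by rates $\lambda(u,v)\ge0$ for distinct nonempty words $u,v$ of length at most $r$. Each occurrence of $u$ is rewritten as $v$ at rate $\lambda(u,v)$. Examples of rules are $\mathtt{CG}\to\mathtt{TG}$, $\mathtt A\to\mathtt{AC}$, $\mathtt{ACG}\to\mathtt A$ and $\mathtt{AC}\to\mathtt{ACAC}$. Write $q(S,S')$ for the total rate from $S$ to $S'$. We always assume that point substitutions have positive rates:
$$q(x\alpha y,x\beta y)>0\quad\text{for letters }\alpha\ne\beta\text{ and }|x|,|y|\ge r.$$

Different lists of rules can describe the same process away from the ends of the sequence. We therefore define the *mutation rates* to be the numbers $q(xuy,xvy)$, where $x,y$ are long and neither of $u,v$ is a prefix or suffix of the other. This condition locates the change. For example, an extra letter in a run is recorded as $\mathtt{CAAC}\to\mathtt{CAAAC}$. Only the nearest $r$ letters of $x$ and $y$ matter, so we may regard these flanks as infinite.

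A *model* consists of a rooted binary tree with positive edge lengths, one local process acting on all edges, and a root law. The root sequence has length $n$. It is drawn from a stationary Markov chain of finite order with positive transition probabilities, whose word probabilities we denote by $\Pi(w)$. The process need not preserve $\Pi$. For a taxon $a$, let $S_a$ be its sequence and $h_a$ its *height*, or distance from the root.

Fix sequences $k_n\to\infty$ and $e_n\ge0$, both $o(\sqrt n)$. A *spectrum* of taxon $a$ is any integer vector within $\ell^1$ distance $e_n$ of the $k_n$-mer count vector of $S_a$. The errors may be random and may depend on all the sequences. An estimator is *consistent* for a model if it converges in probability to the truth as $n\to\infty$, however the errors are chosen.

Allowing errors matters. Exact counts usually reveal the first $k-1$ letters of a sequence, and a method could exploit this end effect. Our definition covers sequences that have been closed into circles, or broken into $o(\sqrt n/k)$ fragments and reordered.

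A taxon $o$ is an *outgroup* if it is a child of the root. The other taxa, at least two in number, form the *ingroup*. We call such a tree *lattice* if the differences $h_a-h_b$ between ingroup taxa are all integer multiples of a single number. With three or more ingroup taxa, almost every choice of edge lengths is non-lattice. Molecular clock trees are lattice.

**Theorem 2.1.** *Consider models with a given outgroup, with time scaled so that the ingroup subtree has total length one.*

*(a) There is an estimator, based on one spectrum per taxon, that is consistent for the rooted ingroup tree, its edge lengths and all mutation rates, in every model on a non-lattice tree. It requires no bound on the range, the rates or the order of the root chain.*

*(b) Let $L\ge3$ and let $T$ be any lattice tree. There are a Jukes–Cantor model on $T$, a second model with the same ingroup tree, and sequences $k_n,e_n$ as above, such that no estimator of the mutation rates is consistent for both models.*

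A model is *reversible* if $\Pi(S)q(S,S')=\Pi(S')q(S',S)$ for all $S,S'$. Examples are the stationary GTR model and the model of [TKF] with equal insertion and deletion rates, the first letter being undeletable. For any root chain, one may also take $\lambda(u,v)=\sigma(u,v)\Pi(v)$. Here $\sigma$ is symmetric, and is supported on pairs that share disjoint left and right flanks at least as long as the order of the chain.

**Theorem 2.2.** *Consider reversible models on two or more taxa, with time scaled so that the tree has total length one. There is an estimator, based on one spectrum per taxon, that is consistent in every such model for all pairwise distances and all mutation rates.*

By [FLR], the hypothesis $k_n\to\infty$ cannot be dropped from Theorem 2.2, even for exact counts.

## 3. k-mer formulas for local models

The results of this section are proved in Appendix A.

Let $V_k$ be the span of the $X^w$ with $1\le|w|\le k$, and let $V=\bigcup_kV_k$. For a function $F$ on words that vanishes on the empty word, put
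$$\|F\|=\max\Big\{\max_{\text{letters }\alpha}|F(\alpha)|,\ \sup_{x,y}|F(xy)-F(x)-F(y)|\Big\}.$$
Let $\mathcal Q$ be the closure of $V$ in this norm. Directly from the definition,
$$|F(S)|\le2|S|\,\|F\|,\qquad |F(xvy)-F(xuy)-F(v)+F(u)|\le4\|F\|.\tag{1}$$

By subadditivity, the growth rate $\overline F(z)=\lim_jF(z^j)/j$ exists and is within $\|F\|$ of $F(z)$. Thus $F$ is bounded exactly when all its growth rates vanish. In particular, the bounded functions form a closed subspace of $\mathcal Q$. We write $F\equiv G$ when $F-G$ is bounded, and use the same notation for operators that agree in this sense on all of $\mathcal Q$.

Let $S(t)$ be the sequence at height $t$ along a lineage. Let $\mathcal L$ be the generator of the process, and put $K_tF(S)=\mathbb E[F(S(t))\mid S(0)=S]$.

**Proposition 3.1.** *The $K_t$ form a strongly continuous semigroup on $\mathcal Q$, and $(K_tF-F)/t\to\mathcal LF$ as $t\downarrow0$ for $F\in V$. Each $K_t$ has dense range. Moreover, $K_tF\equiv0$ if and only if $F\equiv0$.*

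We measure moments per site of a fixed taxon $o$, which is the outgroup when one is given. Put
$$m_h(F)=\lim_{n\to\infty}\frac{\mathbb EF(S(h))}{\mathbb E|S_o|},\qquad p_h=\frac{m_h}{m_h(N)}.$$
For a taxon $a$ we abbreviate $m_{h_a},p_{h_a}$ to $m_a,p_a$. Call $F$ *centered* at $h$ if $m_h(F)=0$, and write $\widetilde X^w=X^w-p_h(X^w)N$ for the centered count. For functions centered at the relevant heights, put
$$\langle F,G\rangle_h=\lim_n\frac{\operatorname{Cov}(F(S(h)),G(S(h)))}{\mathbb E|S_o|},\qquad
\Sigma_{ab}(F,G)=\lim_n\frac{\operatorname{Cov}(F(S_a),G(S_b))}{\mathbb E|S_o|}.$$

**Proposition 3.2.** *These limits exist and are continuous in $F,G\in\mathcal Q$. The form $\langle\cdot,\cdot\rangle_h$ is determined by $m_h$. If the last common ancestor of $a$ and $b$ has height $h$, then*
$$m_{h+t}=m_h\circ K_t,\qquad \Sigma_{ab}(F,G)=\langle K_{h_a-h}F,K_{h_b-h}G\rangle_h.\tag{2}$$
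*The numbers $p_h(X^w)$ are the word probabilities of a stationary ergodic process. Up to a positive factor, so are the numbers $\overline{PX^w}(z)$, for any nonempty word $z$ and any product $P$ of transition operators of local processes.*

The next result says that evolution strictly weakens every nontrivial signal.

**Proposition 3.3.** *Let $F\in\mathcal Q$ be unbounded and centered at $h\ge 0$. Then $\langle F,F\rangle_h>0$, and $\langle K_tF,K_tF\rangle_{h-t}<\langle F,F\rangle_h$ for $0<t\le h$.*

## 4. Identifiability of model parameters

Call two models *equivalent* if $m_a=m'_a$ for all taxa and $\Sigma_{ab}=\pm\Sigma'_{ab}$ for all $a\ne b$. Primes refer to the second model, and the sign may depend on the pair. We allow signs because Section 5 estimates products of covariances.

Our covariances involve only centered functions, so they omit fluctuations in length. The first lemma recovers this missing direction.

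**Lemma 4.1.** *Let $P$ be a product of transition operators of local processes, and let $\epsilon=\pm1$. If $K_hF\equiv\epsilon PF$ for every $F$ centered at $h$, then $\epsilon=1$ and $K_h\equiv P$.*

*Proof.* Put $U=K_hN-\epsilon PN$. Applying the hypothesis to $F-p_h(F)N$ gives, for all $F\in\mathcal Q$ and nonempty $z$,
$$\overline{K_hF}(z)-\epsilon\,\overline{PF}(z)=\overline U(z)\,p_h(F).$$
By Proposition 3.2 this is a linear relation among three ergodic laws. Distinct ergodic laws are mutually singular, hence linearly independent.

The first functional is not proportional to $p_h$. Otherwise (2) and the dense range of $K_h$ would make $F\mapsto\overline F(z)$ proportional to $m_0$. That is impossible, since $\Pi$ gives positive probability to words absent from $zzz\cdots$.

So the first two functionals are positive multiples of one law, which differs from $p_h$. Both sides must therefore vanish. Hence $\epsilon=1$, and $K_hF-PF$ has zero growth rate at every $z$. ∎

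**Lemma 4.2.** *If $K_t\equiv K'_t$ for arbitrarily small $t>0$, the two processes have the same mutation rates.*

*Proof.* By Proposition 3.1, $\mathcal LF\equiv\mathcal L'F$ for $F\in V$. Let $r$ bound both ranges. Take $S=xuy$ and $S'=xvy$ as in the definition of a mutation rate, with $|x|,|y|\ge r$. For $i\ge j>|S|+r+2$, put
$$W=\mathtt A^j\,\mathtt CS'\mathtt C\,\mathtt A^j,\qquad Z=\mathtt A^i\,\mathtt CS\mathtt C\,\mathtt A^i .$$
The word $W$ does not occur in $Z$. A rewrite inside $S$ creates one occurrence if it turns $S$ into $S'$, and none otherwise.

A rewrite involving a letter to the right of $S$ leaves $\mathtt A^i\mathtt Cxu$ intact. The first $\mathtt C$ of $W$ cannot then match the first $\mathtt C$ of $Z$, since neither of $u,v$ is a prefix of the other. If it matched a later letter, the preceding run $\mathtt A^j$ would force both displayed $\mathtt C$'s of $W$ to be newly written. This is impossible, since they are more than $r$ apart. The left side is symmetric.

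Thus the bounded function $G=(\mathcal L-\mathcal L')X^W$ satisfies $G(Z)=q(S,S')-q'(S,S')$. Also $G(\mathtt A^{2i+1})=0$. By Lemma A.1(i), the difference between these two values tends to zero as $i\to\infty$. ∎

**Theorem 4.3.** *Suppose two equivalent models have the same outgroup, and the first has a non-lattice tree. After a change of time unit, they have the same mutation rates and the same rooted ingroup tree with edge lengths.*

*Proof.* Take ingroup taxa $a,b$ with $\delta=h_a-h_b\ge0$. If $F$ is centered at $h_a$, then $K_\delta F$ is centered at $h_b$. For every $H$ centered at $h_o$, equation (2) gives
$$\Sigma_{ao}(F,H)=\langle K_{h_a}F,K_{h_o}H\rangle_0=\Sigma_{bo}(K_\delta F,H).$$
In the second model this says that, for a fixed sign $\epsilon$,
$$\big\langle K'_{h'_a}F-\epsilon K'_{h'_b}K_\delta F,\ K'_{h'_o}H\big\rangle'_0=0.$$
The functions $K'_{h'_o}H$ are dense among those centered at the root, by Proposition 3.1 and subtraction of a multiple of $N$ from $H$. So the first argument has zero variance, and is bounded by Proposition 3.3. Lemma 4.1, applied in the second model, gives
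$$K'_{h'_a}\equiv K'_{h'_b}K_\delta.\tag{3}$$

*Matching the time scales.* Let $\mathcal G$ be the set of pairs $(t,t')\in[0,\infty)^2$ with $K_t\equiv K'_{t'}$. We claim that
$$K'_{s_1}\equiv K'_{s_2}K_t\quad\Longrightarrow\quad(t,s_1-s_2)\in\mathcal G.\tag{4}$$
If $s_1\ge s_2$, cancel $K'_{s_2}$ using Proposition 3.1. If $s_1<s_2$, cancellation gives $K'_{s_2-s_1}K_t\equiv I$. This is impossible. Starting from $\mathtt A^j$, point substitutions produce an expected number of $\mathtt C$'s of order $j$ in any positive time.

The set $\mathcal G$ is closed under addition. If $(t_1,t_1')$ and $(t_2,t_2')$ belong to it and $t_1\ge t_2$, then $K'_{t_1'}\equiv K'_{t_2'}K_{t_1-t_2}$. By (4), their difference belongs to $\mathcal G$ too. Hence $\mathcal G$ is the graph of an additive nondecreasing function on the nonnegative part of a subgroup of $\mathbb R$.

Such a function is linear. By (3) and (4), the subgroup contains every ingroup difference $h_a-h_b$, so it is dense. The slope is positive, since $K_t\not\equiv I$ for $t>0$. Rescale time to make the slope one. Then
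$$h_a-h_b=h_a'-h_b'\quad\text{for ingroup taxa},\qquad K_t\equiv K'_t\quad\text{for all }t\ge0,$$
the latter by continuity. Lemma 4.2 identifies the mutation rates.

*Finding the branch points.* Keep $a,b,\delta$ as above. Let $F=\widetilde X^{\mathtt A}$, centered at $h_a$, and put
$$\psi(s)=\langle K_sF,K_sF\rangle_{h_a-s}.$$
Define $\psi'$ in the same way in the second model. Since $F$ is unbounded, both functions are strictly decreasing by Propositions 3.1 and 3.3.

For $s\le\min(h_a,h'_a)$ we have $m_{h_a-s}\circ K_s=m_a=m'_{h_a'-s}\circ K_s$. Dense range gives $m_{h_a-s}=m'_{h'_a-s}$, and Proposition 3.2 then gives $\psi(s)=\psi'(s)$.

Let $t$ and $t'$ be the distances from $a$ to its last common ancestor with $b$ in the two models. By (2),
$$\psi(t)=\Sigma_{ab}(F,K_\delta F)=\pm\Sigma'_{ab}(F,K_\delta F)=\pm\psi'(t').$$
Both $\psi$ and $\psi'$ are nonnegative, so $\psi(t)=\psi'(t')$. Strict monotonicity gives $t=t'$. These distances and the height differences determine the rooted metric tree on the ingroup. ∎

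In a reversible model, spectral calculus replaces the outgroup. Let $d(a,b)$ be the length of the path between $a$ and $b$. Let $\mathcal H$ be the Hilbert space obtained by completing the centered functions, modulo bounded ones, under $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_0$.

**Theorem 4.4.** *In a reversible model, $m_h$ does not depend on $h$, and $\Sigma_{ab}(F,G)=\langle F,C_{ab}G\rangle$ for a positive self-adjoint operator $C_{ab}$ on $\mathcal H$. The quantity*
$$D(a,b)=-\sum_{\text{letters }\alpha}\big\langle\widetilde X^\alpha,(\log C_{ab})\widetilde X^\alpha\big\rangle\tag{5}$$
*is a fixed positive multiple of $d(a,b)$. Two equivalent reversible models have the same pairwise distances and mutation rates, after a change of time unit.*

For the GTR model, (5) is the expected number of substitutions per site.

*Proof.* Let $P_t(S,S')$ be the transition probabilities. By detailed balance, the measure
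$$\nu_j(S,S')=\Pi(S)P_t(S,S')\,\mathbf 1\{|S|,|S'|\le j\}$$
is symmetric. It is the sum over root lengths $n\le j$ of the laws of $(S(0),S(t))$, restricted to $|S(t)|\le j$.

Its mass is of order $j$. By Lemma A.2, outside mass $o(j)$ the ratio $|S'|/|S|$ is close to a constant, and any given word has frequencies close to $p_0$ in $S$ and $p_t$ in $S'$. Symmetry forces the constant to be one and $p_t=p_0$. Thus $m_t=m_0$.

For centered $F,G\in V$, the approximation (10) below gives
$$\int F(S)G(S')\,d\nu_j=\tfrac12j^2\big(\langle F,K_tG\rangle+o(1)\big).$$
Hence $K_t$ is symmetric. By Propositions 3.1–3.3, it extends to a strongly continuous semigroup of self-adjoint contractions on $\mathcal H$. Equation (2) gives $C_{ab}=K_{d(a,b)}$, and so
$$D(a,b)=-d(a,b)\sum_\alpha\langle\widetilde X^\alpha,\mathcal L\widetilde X^\alpha\rangle.$$
Each inner product in this sum is negative. Otherwise $K_t$ would fix $\widetilde X^\alpha$ in $\mathcal H$, contrary to Proposition 3.3.

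Equivalent models have the same space $\mathcal H$, and positivity gives $C_{ab}=C'_{ab}$. Taking powers, $K_{sd(a,b)}=K'_{sd'(a,b)}$ on $\mathcal H$ for every $s>0$. Proposition 3.3 and Lemmas 4.1 and 4.2 show that the mutation rates satisfy $d(a,b)\,q=d'(a,b)\,q'$. In particular, the ratio $d/d'$ is the same for all pairs. ∎

We end this section with the counterexample.

*Proof of Theorem 2.1(b).* Suppose the ingroup height differences lie in $\delta\mathbb Z$, with $\delta>0$. Identify the alphabet with $\mathbb Z/L$. Take independent uniform root letters, and let each site change from $i$ to $i+j$ at rate
$$\beta+\frac{2\omega}{L}\sin\frac{2\pi j}L,\qquad \beta>2\omega/L.$$
The case $\omega=0$ is Jukes–Cantor. The characters $\chi_{\pm1}$ have eigenvalues $-L\beta\pm\mathrm i\omega$, and the other nontrivial characters have eigenvalue $-L\beta$. The joint law of a site at $a$ and $b$ therefore depends only on $\beta\, d(a,b)$ and $e^{\mathrm i\omega(h_a-h_b)}$.

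Let $\omega$ be a large multiple of $2\pi/\delta$. Then this phase is one for all ingroup pairs. Moving the root by at most $\pi/\omega$, along the path between the outgroup and the ingroup, makes it one for the remaining pairs. The resulting model has the same pairwise laws as Jukes–Cantor on $T$, but different rates.

For each fixed $k$, the joint count vectors of the two models have equal means and covariances. By the central limit theorem for finitely dependent variables, they have the same Gaussian limit. For large $n$ they can therefore be coupled to lie within $\ell^1$ distance $\sqrt n/k$ with probability at least $1-1/k$.

Let $k_n\to\infty$ slowly enough, and put $e_n=\sqrt n/k_n$. With probability tending to one, the exact counts from one model are admissible spectra for the other. ∎

## 5. Estimation from one spectrum per taxon

Let $\Theta_M$ consist of the models, in the class of Theorem 2.1 or 2.2, that satisfy the following bounds:

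- the range, the order of the root chain and the rule rates are at most $M$;
- the root transition probabilities and the point substitution rates are at least $1/M$;
- the edge lengths lie in $[1/M,M]$.

Lattice trees are included. These compact sets increase with $M$ and exhaust the class.

For a model $\theta$, let $s(\theta)$ be the countable list of all means $m_a(X^w)$ and all products
$$\Sigma_{ab}(\widetilde X^w,\widetilde X^{w'})\,\Sigma_{ab}(\widetilde X^x,\widetilde X^{x'}).\tag{6}$$
Models with the same list are equivalent, and $s$ is continuous on $\Theta_M$ (Appendix A). The means are estimated by $X^w(S_a)/|S_o|$. It remains to estimate (6).

Fix words $w,x$ and a taxon $a$, and write $p=p_a$. Let $Y_g\in V$ count the positions $i$ at which $w$ occurs, with $x$ occurring at $i+g$. Put
$$\kappa_g=p(Y_g)-p(X^w)p(X^x),$$
$$A_g=Y_g-p(X^w)X^x-p(X^x)X^w+\big(p(X^w)p(X^x)-\kappa_g\big)N.$$
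The function $A_g$ is centered. For a smooth $\varphi$ with compact support in $(0,\infty)$ and a scale $\ell$, define
$$Q_a^\varphi=\sum_{g\ge1}\varphi\Big(\frac g{\ell\, m_a(N)}\Big)A_g .$$
Define $Q_b^\varphi$ in the same way from the words $w',x'$ and the taxon $b$. The next two results are proved in Appendix B.

**Proposition 5.1.** *Uniformly on $\Theta_M$, and with $a=b$ allowed,*
$$\ell^{-1}\Sigma_{ab}(Q_a^\varphi,Q_b^{\chi})=\Sigma_{ab}(\widetilde X^w,\widetilde X^{w'})\,\Sigma_{ab}(\widetilde X^x,\widetilde X^{x'})\int\varphi\chi\;+\;O(\ell^{-1/6}).$$

Orthogonal weight functions thus give nearly independent replicates. The obstacle is the unknown $\kappa_g$. It is exponentially small in $g$, but when $k$ grows slowly, $n\kappa_g$ can still swamp a signal of size $\sqrt n$. The following bound shows that short words determine $\kappa_g$ accurately enough.

**Proposition 5.2.** *Given $M,w,x$, there are $k_0$ and $C,c>0$ such that, for any two models in $\Theta_M$ and all $g\ge1$,*
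$$|\kappa_g-\kappa'_g|\le Ce^{-cg}\max_{|u|\le k_0}|p_a(X^u)-p'_a(X^u)|.$$

*Proof of Theorems 2.1(a) and 2.2.* First fix $M$. All estimates in this part are uniform over $\Theta_M$ and over the errors in the spectra. Summing entries of a spectrum gives $N$, and the count of any fixed word, to within $e_n+k_n=o(\sqrt n)$. We use these approximate values throughout.

For each taxon, choose a model in $\Theta_M$ whose frequencies of words of length at most $k_0$ best match the observed ones. The true model matches them to within $O_P(n^{-1/2})$, so the chosen model does too. By Proposition 5.2, its values $\hat\kappa_g$ satisfy
$$\sup_g e^{cg}|\hat\kappa_g-\kappa_g|=O_P(n^{-1/2}).\tag{7}$$
Put $\hat A_g=Y_g-X^wX^x/N-N\hat\kappa_g$. Then
$$\hat A_g-A_g=-\widetilde X^w\widetilde X^x/N-N(\hat\kappa_g-\kappa_g)+o_P(\sqrt n),$$
and the first term on the right is $O_P(1)$.

Form $\hat Q_a^\varphi$ from the $\hat A_g$, using $|S_a|/|S_o|$ in place of $m_a(N)$. Only gaps of order $\ell$ contribute, and each $A_g$ is $O_P(\sqrt n)$. So (7) gives, for fixed $\ell$,
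$$n^{-1/2}(\hat Q_a^\varphi-Q_a^\varphi)=e^{-c'\ell}O_P(1)+o_P(1),$$
where $c'>0$ and the $O_P(1)$ bound does not depend on $\ell$.

Take orthonormal $\varphi_1,\dots,\varphi_J$, and estimate (6) by
$$\frac1{J\ell\,|S_o|}\sum_{j=1}^J\hat Q_a^{\varphi_j}\hat Q_b^{\varphi_j}.$$
As $n\to\infty$, the variables $Q^{\varphi_j}_a/\sqrt{\ell|S_o|}$ and $Q^{\varphi_j}_b/\sqrt{\ell|S_o|}$ are jointly asymptotically Gaussian with mean zero, by (10). Proposition 5.1 gives their covariances. For these Gaussians, the average of the $J$ products has mean equal to (6) up to $O_J(\ell^{-1/6})$. Its variance is $O(1/J)+O_J(\ell^{-1/6})$. Choosing $J$, then $\ell$, then $n$ large achieves any prescribed accuracy and confidence.

We now remove the dependence on $M$. Give lists a metric inducing the product topology. For each $M$ and all large $n$, we can estimate $s(\theta)$ within $1/M$, with probability at least $1-1/M$, uniformly on $\Theta_M$. Let $M(n)\to\infty$ slowly enough. This yields $\hat s_n$ such that, for every $\theta$,
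$$\mathbb P_\theta\big(\operatorname{dist}(\hat s_n,s(\theta))\le1/M(n)\big)\to1.$$

Among models whose lists are within $1/M(n)$ of $\hat s_n$, output one that lies in the smallest possible $\Theta_M$. If there is none, output any model. Suppose $\theta\in\Theta_{M_0}$. With probability tending to one, the output lies in $\Theta_{M_0}$ and its list is within $2/M(n)$ of $s(\theta)$.

Every limit point of such outputs is equivalent to $\theta$. By Theorem 4.3 or 4.4, it has the correct tree, lengths and rates. These are continuous on the compact set $\Theta_{M_0}$, and consistency follows. ∎

## 6. Conclusions

One $k$-mer spectrum per taxon determines a local mutation process and the ingroup branch lengths, given an outgroup and a non-lattice tree. For reversible models, two spectra determine the rates up to the unit of time, and (5) extends the GTR distance to context-dependent indels.

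These are consistency results. We prove no bound on sequence length or running time, and we do not claim uniform convergence over non-lattice trees. We also assume one process on the whole tree, mutations of bounded length, and a Markov root. Quantitative versions would be needed before the method could be used on data.

## Appendix A: Proofs for Section 3

Constants $C,c>0$ may change from line to line. Sequence length is dominated by a linear birth process. Kolmogorov's equations and Dynkin's formula therefore apply to functions of polynomial growth in the length. Each occurrence of a word is destroyed at a bounded rate, so
$$K_tX^w\ge e^{-C_wt}X^w.\tag{8}$$

Call $(u,v)$ a *witness* for $F$ if $\inf_{x,y}\big(F(xvy)-F(xuy)\big)>0$.

**Lemma A.1.** *Let $F\in\mathcal Q$.*

*(i) If $F$ is bounded, then for fixed $u,v$, the difference $F(xvy)-F(xuy)$ tends to zero uniformly as $\min(|x|,|y|)\to\infty$.*

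*(ii) If $F\not\equiv\gamma N$ for every real $\gamma$, then $F$ has witnesses $(x\alpha y,x\beta y)$ with $\alpha,\beta$ letters and $x,y$ arbitrarily long.*

*Proof.* Once $x$ and $y$ are long, extending them outward changes $F(xvy)-F(xuy)$ by a uniformly small amount. This holds exactly on $V$, and passes to $\mathcal Q$ by (1). If the difference does not tend to zero, then $(xuy,xvy)$ or its reverse is therefore a witness, for some arbitrarily long $x,y$. A witness $(u',v')$ makes $F(v'^j)-F(u'^j)$ unbounded, which proves (i).

For (ii), the function $F-\overline F(\mathtt A)N$ is unbounded, but is bounded on powers of $\mathtt A$. So some word $w$ satisfies $|F(w)-F(\mathtt A^{|w|})|\ge5\|F\|$. By (1), replacing $\mathtt A^{|w|}$ by $w$ between any flanks changes $F$ by at least $\|F\|$. Make the replacement one letter at a time. Some step changes $F$ by at least $\|F\|/|w|$, and the first paragraph applies. ∎

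*Proof of Proposition 3.1.*

**Boundedness.** Adjoin a letter $\#$ that occurs in no rule. The process started from $x\#y$ is a pair of independent processes. We couple it to the process started from $xy$.

When the two words are at edit distance $d$, fix an optimal alignment. Rule occurrences inside a matched stretch fire together, and do not increase the distance. The others fire alone. They have total rate at most $Cd$, and each increases the distance by at most $r$. So the expected distance at time $t$ is at most $e^{Ct}$. By (1), one edit changes $F$ by at most $6\|F\|$. Hence $\|K_tF\|\le Ce^{Ct}\|F\|$.

**Dense range.** For nonempty $u,v$, put
$$T_{u,v}F(S)=\sum_{S=xuy}F(xvy),\qquad O_{u,v}=T_{u,v}-T_{u,u}.$$
Then $\mathcal L=\sum\lambda(u,v)O_{u,v}$. Counting the occurrences that a rewrite creates and destroys shows that $\mathcal LV_k\subset V_{k+r}$. For $F\in V_k$, only rewrites within $k+r$ letters of the junction contribute to $\mathcal LF(xy)-\mathcal LF(x)-\mathcal LF(y)$. So $\|\mathcal LF\|\le C(k+r)\|F\|$, and
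$$\|\mathcal L^jF\|\le C^j\prod_{i=1}^j(k+ir)\,\|F\|\le2^k(2Cr)^j\,j!\,\|F\|.$$

The series $e^{\pm t\mathcal L}F$ thus converge in $\mathcal Q$ for $t<1/(2Cr)$, a radius independent of $k$. For such $t$, Dynkin's formula gives $K_tF=e^{t\mathcal L}F$ and $K_te^{-t\mathcal L}F=F$. Therefore $K_t$ preserves $\mathcal Q$, is strongly continuous, has the stated derivative on $V$, and has range containing $V$. A product of bounded operators with dense range has dense range, so the conclusions extend to all $t$.

**Injectivity.** Clearly $K_t$ preserves bounded functions. Conversely, suppose $K_tF$ is bounded. For $O=O_{u,v}$ and $0\le s\le t$, put
$$\phi_n(s)=n^{-1}(K_sOK_{t-s}F)(\mathtt A^n).$$
Differentiating in $s$ replaces $O$ by the commutator $[\mathcal L,O]$.

Rewrites of disjoint subwords commute. If $|u|,|v|\le i$, then $[\mathcal L,O_{u,v}]$ is therefore a combination of operators $T_{u',v'}$ with $|u'|,|v'|\le i+r$. Its coefficients have total absolute value at most $C(i+r)$. The commutator annihilates constants, and $T_{u',u'}$ is multiplication by $X^{u'}$. So each $T_{u',v'}$ in the combination may be replaced by $O_{u',v'}$.

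Iterating and using (1), we get $|\phi_n^{(j)}(s)|\le C_OC^jj!$, uniformly in $n$ and $s$. Lemma A.1(i), applied to $K_tF$, gives $\phi_n^{(j)}(0)\to0$ for every $j$. Any subsequential limit of $\phi_n$ is thus real analytic with zero Taylor series at $0$. By the Arzelà–Ascoli theorem, $\phi_n(t)\to0$.

Suppose $F$ were unbounded. After changing its sign if necessary, choose $v$ with $F(v)\ge6\|F\|$. Then (1) gives $O_{\mathtt A,v}F\ge\|F\|X^{\mathtt A}$. For this $O$, inequality (8) bounds $\phi_n(t)$ away from zero, a contradiction. ∎

The next lemma splits the sequences into independent pieces.

**Lemma A.2.** *Let the root be a Markov chain as in Section 2, or a power of a fixed word $z$. Allow different local processes on different edges. The sequences at all vertices $a$ can be written jointly as*
$$S_a=W_a^0W_a^1\cdots W_a^\tau R_a.$$
*The pieces $W^i=(W^i_a)_a$ are independent families of nonempty words, identically distributed for $i\ge1$. The index $\tau$ is the last for which the root pieces fit in $n$ letters. The lengths of the pieces and remainders have exponential tails, uniformly in $n$ and over $\Theta_M$.*

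*Proof.* Give each letter a clock of rate $R>\sum\lambda(u,v)$. When it rings, apply each rule $(u,v)$ whose word $u$ starts at that letter with probability $\lambda(u,v)/R$. With the remaining probability, do nothing.

In a Markov root of order at most $M$, put a mark after each occurrence of $\mathtt A^M$. In a periodic root, put a mark after each copy of $z$. Erase a mark when one of the $r-1$ letters immediately to its left rings. Call a mark a *cut* if it is erased nowhere on the tree.

Until a mark is erased, its two sides evolve autonomously, and the erasure is determined by the left side alone. A ring on the left can erase a later mark only by also erasing this one. Given a cut and the whole history to its left, the right side is therefore a fresh copy of the model started at a mark. So the cuts form a delayed renewal process, and they define the pieces.

For the tails, traverse the edges one after another, parents first. Let $Z_t$ count the marks not yet erased anywhere. Rings that lower $Z_t$ have total rate at most $rRZ_t$, and lower it by at most $r$. Hence $y_t^{Z_t}$ is a supermartingale when $0<y_t<1$ and
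$$y'=-rRy\,(y^{-r}-1).$$
If $y_0<1$ is close enough to one, the solution stays positive throughout the traversal. The probability that all marks are erased is then at most $y_0^{Z_0}$. Among $j$ root letters there are at least $cj$ marks, except with exponentially small probability. So the root length of a piece has an exponential tail.

The number of rings descending from $j$ root letters is dominated by a sum of $j$ independent copies of a variable with a finite exponential moment. This variable counts the births in a linear birth process on the tree. Split according to whether the root length exceeds $\varepsilon i$, for a small fixed $\varepsilon$. This shows that the *size* of a piece, meaning its root length plus its number of rings, exceeds $i$ with probability at most $Ce^{-ci}$. The same bound applies to the remainder, and the size bounds all lengths up to a constant factor. ∎

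*Proof of Proposition 3.2.* Any given height can be treated as a vertex. Let $\mu_a=\mathbb E|W_a^1|$, and let $\mu_\rho$ be its value at the root.

For $F\in V_k$, let $\xi_i$ be the contribution to $F$ of the occurrences that start in $W^i_a$. It depends only on pieces $i,\dots,i+k$, and has moments of all orders. The law of large numbers gives $m_a(F)=\mathbb E\xi_1/\mu_o$. The word frequencies are those of the stationary concatenation of i.i.d. pieces. This process is ergodic, being a factor of a tower over a Bernoulli shift. The same argument covers periodic roots.

Suppose $F$ is centered, so that $\mathbb E\xi_1=0$. We have $|\tau-n/\mu_\rho|\le n^{0.6}$, except with probability smaller than any power of $1/n$. The maximal inequality for finitely dependent sums gives
$$F(S_a)=\sum_{1\le i\le n/\mu_\rho}\xi_i+O(n^{1/3})\quad\text{in every }L^p,\ p<\infty.\tag{10}$$
This gives joint asymptotic normality of centered counts, uniformly on $\Theta_M$. If $\xi'_i$ is defined from $G$ at $b$, and the pieces are indexed by $\mathbb Z$, it also gives
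$$\Sigma_{ab}(F,G)=\mu_o^{-1}\sum_{i\in\mathbb Z}\mathbb E\,\xi_0\xi_i'.\tag{11}$$
The probability of each piece history is continuous in the parameters, and the tails are uniform. Hence these means and covariances are continuous on $\Theta_M$.

The same calculation for the stationary concatenation gives
$$\langle F,F\rangle_h=m_h(N)\lim_{j\to\infty}\frac1j\sum_{|w|=j}p_h(X^w)F(w)^2.$$
So this form is determined by $m_h$.

To pass from $V$ to $\mathcal Q$, use the martingale identity
$$\operatorname{Var}F(S(h))-\operatorname{Var}K_tF(S(h-t))=\int_0^t\mathbb E\sum_{S'}q(S,S')\big(K_sF(S')-K_sF(S)\big)^2ds,\tag{12}$$
where $S=S(h-s)$ in the integrand. The right side is at most $Cn\|F\|^2$.

At the root, revealing the letters in order gives martingale increments of size at most $C\|F\|$. This is because two copies of the root chain can be coupled to agree after a time with geometric tail. Thus $\operatorname{Var}F(S(h))\le Cn\|F\|^2$. Together with (1), this extends all the limits continuously to $\mathcal Q$. Equation (2) is the Markov property. ∎

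*Proof of Proposition 3.3.* A centered unbounded $F$ satisfies $F\not\equiv\gamma N$ for all $\gamma$. By Lemma A.1, it has a witness $(u,v)=(x\alpha y,x\beta y)$. We take its flanks longer than the range and the order of the root chain.

By strong continuity, $(u,v)$ is also a witness for $K_sF$ for all small $s$, with a uniform lower bound. Point substitutions have positive rates, and (8) shows that $u$ has at least $cn$ expected occurrences. So the right side of (12) is at least $cn$. This proves the strict inequality, and also positivity when $h>0$.

For $h=0$, put $G=\frac{\Pi(u)}{\Pi(v)}X^v-X^u$. At the root, $G$ has mean zero and variance $O(n)$. The Markov property of $\Pi$ gives
$$\mathbb E[GF]=\sum_{|x'uy'|=n}\Pi(x'uy')\big(F(x'vy')-F(x'uy')\big)\ge cn.$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}F(S(0))\ge cn$. ∎

## Appendix B: Proofs for Section 5

*Proof of Proposition 5.1.* By (11), we may compute covariances on $m$ i.i.d. pieces, divide by $m\mu_o$, and let $m\to\infty$. At taxon $a$, put
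$$f(i)=\mathbf 1\{w\text{ occurs at }i\}-p_a(X^w),\qquad e(i)=\mathbf 1\{x\text{ occurs at }i\}-p_a(X^x).$$
Let $\xi_j$ and $\eta_j$ be their sums over piece $j$. Put $\ell_0=\ell/\mu_o$ and $\ell_a=\mu_a\ell_0=\ell\,m_a(N)$. We compare
$$Q=\sum_{i<i'}\varphi\Big(\frac{i'-i}{\ell_a}\Big)f(i)e(i')\qquad\text{with}\qquad Q^*=\sum_{j<j'}\varphi\Big(\frac{j'-j}{\ell_0}\Big)\xi_j\eta_{j'}.$$
Both sums run over the first $m$ pieces.

Apart from end effects, $Q_a^\varphi$ differs from $Q$ by an $O(e^{-c\ell})$ multiple of $N$. Here we use the bound $\kappa_g=O(e^{-cg})$, which is proved independently below. The main step is
$$\operatorname{Var}(Q-Q^*)\le Cm\ell^{2/3}.\tag{13}$$

By the Efron–Stein inequality, it suffices to show that resampling one piece changes $Q-Q^*$ by $O(\ell^{1/3})$ in $L^2$. Let $B$ consist of that piece and the preceding $\max(|w|,|x|)$ pieces. The values of $f$ and $e$ outside $B$ are unaffected by the resampling.

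Let $E(y)$ be the sum of $e$ over the first $\lfloor y\rfloor$ positions to the right of $B$. Let $E^*(y)$ be its sum over the first $\lfloor y\rfloor$ pieces there. Both sums stop at piece $m$. As in (10), in every $L^p$ with $p<\infty$,
$$\max_{y\le C\ell}|E(y)|=O(\ell^{1/2}),\qquad E(\ell_ay)-E^*(\ell_0y)=O(\ell^{1/3})\quad(y\le C).\tag{14}$$
The first bound also holds for $E^*$. The corresponding sums $\Phi,\Phi^*$ of $f$ to the left of $B$ satisfy the same bounds.

Terms with both indices on the same side of $B$ do not change. Terms with both indices in $B$ total $O(1)$ in $L^2$.

Next consider the terms with first index in $B$ and second index to its right. By summation by parts, their totals in $Q$ and $Q^*$ are
$$-\Big(\sum_{i\in B}f(i)\Big)\int\varphi'(y)E(\ell_ay)\,dy\qquad\text{and}\qquad-\Big(\sum_{i\in B}f(i)\Big)\int\varphi'(y)E^*(\ell_0y)\,dy,$$
up to errors that are $O(1)$ in $L^2$. These errors come from offsets within $B$, which shift the argument of $\varphi'$ by $O(|B|/\ell)$. By (14), the two totals differ by $O(\ell^{1/3})$, both before and after resampling. Terms with only the second index in $B$ are treated symmetrically.

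Finally, the terms that straddle $B$ do not change in $Q^*$. In $Q$ they total
$$\int_0^\infty\!\!\int_0^\infty\varphi''\Big(y+y'+\frac{|B|-1}{\ell_a}\Big)\Phi(\ell_ay)E(\ell_ay')\,dy\,dy',$$
where $|B|$ is the number of letters in $B$. Resampling changes the argument of $\varphi''$ by $O(1/\ell)$ in every $L^p$. By (14), it changes this integral by $O(1)$ in $L^2$. This proves (13).

Now define $\xi',\eta'$ at taxon $b$ in the same way. All these variables are centered and finitely dependent. When $j'-j$ and $i'-i$ are both of order $\ell$, the expectation $\mathbb E[\xi_j\eta_{j'}\xi'_i\eta'_{i'}]$ vanishes unless $i-j$ and $i'-j'$ are bounded. In that case it equals $\mathbb E[\xi_j\xi_i']\,\mathbb E[\eta_{j'}\eta'_{i'}]$. Summing and using (11),
$$\lim_m\frac{\operatorname{Cov}(Q_a^*,Q_b^*)}{m\mu_o}=\ell\,\Sigma_{ab}(\widetilde X^w,\widetilde X^{w'})\,\Sigma_{ab}(\widetilde X^x,\widetilde X^{x'})\int\varphi\chi\;+\;O(1).$$
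In particular, $\operatorname{Var}Q^*=O(m\ell)$. By (13) and the Cauchy–Schwarz inequality, replacing $Q^*$ by $Q$ changes the limit by $O(\ell^{5/6})$. ∎

*Proof of Proposition 5.2.* Only the lineage leading to $a$ matters. Absorb its length into the rates, so that it has length one. Its parameters $\zeta$ then lie in a compact convex set $\Lambda$ with nonempty interior. This set is defined by requiring root transition probabilities at least $1/(M+L)$ and rule rates in a bounded interval $[0,M']$.

We first show that the $\kappa_g$ extend holomorphically to a common complex neighborhood of $\Lambda$, on which
$$|\kappa_g|\le Ce^{-cg}.\tag{15}$$

Apply Lemma A.2 to this lineage, with one clock rate $R$ so large that a ring does nothing with probability at least $1/2$. The proof of that lemma does not use positivity of substitution rates. Its tail bounds are therefore uniform on $\Lambda$, and remain so if the rates are slightly increased.

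A history of a piece lists its root word, and the positions and outcomes of its rings in order. Its probability is a product of root transition probabilities, outcome probabilities, and a clock factor independent of $\zeta$.

Take a complex parameter within $\varepsilon$ of $\zeta\in\Lambda$. The modulus of this product is then at most $(1+C\varepsilon)^{\text{size}}$ times its value at the real parameter obtained by raising each rate of $\zeta$ by $\varepsilon$. So, for small $\varepsilon$, the law $\pi_\zeta(W)$ of the leaf word of a piece extends holomorphically, with
$$\sum_W|\pi_\zeta(W)|e^{c|W|}\le C.$$
Its total mass remains one, by the identity theorem.

Let $\mu$ be the mean length of the leaf word, and let $u_j$ be the associated renewal sequence. The function
$$\frac{1-\sum_W\pi_\zeta(W)z^{|W|}}{1-z}$$
is holomorphic in $(\zeta,z)$. For $\zeta\in\Lambda$ it has no zeros in $|z|\le1$, because pieces of length one have positive probability. By compactness, it has none in $|z|\le1+c$ for complex $\zeta$ near $\Lambda$. Hence $u_j=1/\mu+O(e^{-cj})$ uniformly there.

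For an occurrence of $w$, consider the first piece boundary at or after its end. Let $a_j$ be the expected number of occurrences, starting in a given piece, for which this boundary lies $j$ letters after their start. Let $b_j$ be the probability that a given piece is longer than $j$ and that $x$ occurs $j$ letters after its start. Then
$$\mu\,p(Y_g)=(a*u*b)_g+\rho_g,$$
where $\rho_g$ accounts for pairs in which $x$ starts before that boundary.

Each of $a_j,b_j,\rho_j$ is a sum over at most $|w|+|x|$ consecutive pieces of total length at least $j$. Each is therefore holomorphic and $O(e^{-cj})$. Since $\sum a_j=\mu\,p(X^w)$ and $\sum b_j=\mu\,p(X^x)$, the bound (15) follows.

We now use two classical facts [GR, Chapter II, Sections B and D]. First, the ring of holomorphic germs at a point is Noetherian. Second, Cartan's division theorem holds with bounds. That is, let $f_1,\dots,f_j$ be holomorphic on a neighborhood $U$ of the point. There are a smaller neighborhood $U'$ and a constant $C$ with the following property. If $f$ is bounded and holomorphic on $U$, and its germ lies in the ideal generated by the $f_i$, then $f=\sum g_if_i$ on $U'$ with $|g_i|\le C\sup_U|f|$.

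Apply these facts to the functions $\Delta_g(\zeta,\zeta')=\kappa_g(\zeta)-\kappa_g(\zeta')$ at a point of $\Lambda\times\Lambda$. Finitely many of their germs generate the ideal of all of them. By (15), on a neighborhood of that point,
$$|\Delta_g|\le Ce^{-cg}\max_{i\le g_0}|\Delta_i|\qquad\text{for all }g.$$
By compactness, one choice of $C$ and $g_0$ works on all of $\Lambda\times\Lambda$. Finally, $\kappa_1,\dots,\kappa_{g_0}$ are polynomials in finitely many word frequencies, which gives the stated bound. ∎
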